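# Federated Learning with CPU Frequency Scaling: Minimax Energy–Time Cost and the Price of $k$ Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource allocation for Federated Learning (FL) usually fixes a learning algorithm and then tunes the CPU frequencies and transmit powers of the user equipment (UEs) to balance energy against wall clock time. We ask for the best balance that any first-order algorithm can reach on smooth and strongly convex losses. We first propose FedSprint, an accelerated algorithm in which each UE mixes rare fast gradient evaluations with many slow ones. We then deploy it on a time-shared wireless network with heterogeneous data sizes, processors and channels, and prove a lower bound for all randomized protocols. When the condition number is large enough relative to the data split (larger than $N$ for $N$ equal UEs), the bounds match up to an absolute constant. The optimal cost has a closed form in which computation costs add in $\ell_2$ and communication costs add in $\ell_1$. Finally, for identical UEs we show that allowing only $k$ frequencies per UE raises the least CPU energy by a factor $\Theta(N^{1/(2^{k+1}-2)})$. One frequency per UE therefore loses a factor $\sqrt N$, whatever the algorithm. With about $\log\log N$ frequencies, the whole network needs only the order of CPU energy that one UE spends to train on its own data in the same time.

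## I. Introduction

In FL, mobile devices train a shared model without sending their data to a server [1]. The devices pay for this with battery energy. They can save energy by lowering their CPU frequency or transmit power, but training then takes longer.

Dinh et al. [2] formulated this conflict as an optimization problem. They proposed the algorithm FEDL, bounded its number of rounds, and minimized energy plus $\kappa$ times training time over the UEs' frequencies and upload durations. Their solution gives the trade-off curve of one convergence bound for one algorithm. It does not say how much energy and time the learning task itself requires.

Counting gradients and rounds does not answer that question, because the energy of a gradient depends on how soon it is needed. Doubling its deadline divides its energy by four. One has to determine how many gradients an algorithm needs at each level of urgency. Our contributions are as follows.

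- We propose FedSprint, which combines gradients with widely different deadlines, and prove that it converges at an accelerated rate (Theorem 1). No similarity between the UEs' data is assumed.

- We determine the minimax cost in the system model of [2] (Theorem 2). Let $\rho$ be the condition number, let $p_n$ be the data share of UE $n$, and put $\rho_n=p_n(\rho-1)$. If every $\rho_n\ge1$ and no UE holds more than half of the data, the least cost of relative accuracy $\epsilon$ is
$$\Theta\Big(\Big[\big(\textstyle\sum_n\rho_nu_n^2\big)^{1/2}+\sum_n\sqrt{\rho_n}\,(v_n+e_n)\Big]\log\frac1\epsilon\Big).$$
Here $u_n$ and $v_n$ are the costs of one gradient and one upload, and $e_n$ is the energy of a gradient at the lowest frequency. For smaller $\rho$, our bounds differ only by a factor $\log(1/\epsilon)$ on the cost of a single round.

- We find the exact order of the energy lost by restricting each UE to $k$ frequencies (Theorem 3). For $k=1,2,3$ the loss is $N^{1/2}$, $N^{1/6}$ and $N^{1/14}$.

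Section II reviews related works, and Section III states the learning problem. Section IV presents the algorithm, Section V solves the resource allocation problem, and Section VI concludes. All proofs are in the Appendix.

## II. Related Works

Two lines of research approach our question. The first optimizes resources for a given algorithm. Besides [2], this has been done for approximate Newton updates [3], for FedAvg [4], for asynchronous SGD [5], and for local SGD with frequencies that vary between rounds [6]. In scheduling theory, speed scaling is studied for given jobs [7] or a given task graph [8]. In our problem the jobs and their deadlines are also design variables.

The second line proves bounds that hold across algorithms. Arjevani and Shamir [9] show, under a structural restriction on the algorithm, that order $\sqrt\rho\log(1/\epsilon)$ rounds are needed. Woodworth and Srebro [10] show that randomized methods need order $N+\sqrt{N\rho}\log(1/\epsilon)$ gradients. For $\rho\ge N$, mini-batch Katyusha [11] attains both counts, so it is the strongest baseline we know. Unequal components can be handled by square-root sampling [12] or by sliding [13], and optimal times are known for stochastic optimization with fixed worker speeds [14]. In these models the speed of a gradient evaluation cannot be chosen. Theorem 3 shows that a method which is optimal in both rounds and gradients can still use $\sqrt N$ times too much energy.

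Our proofs borrow several ideas. FedSprint uses the negative momentum of [11] and a telescoping estimator, as in nested variance reduction [15] and multilevel Monte Carlo [16]. It also mixes proximal terms on several time scales, as in [17]. The lower bounds build on Nesterov's chain [18], its splitting between machines [9], and random rotations with flattened links [10]. A doubly exponential grid like ours appears in batched bandits [19].

## III. System Model

An edge server and $N\ge2$ UEs solve
$$\min_{w\in\mathbb R^d}F(w):=\sum_{n=1}^Np_nF_n(w).\tag{1}$$
UE $n$ holds $D_n$ samples with average loss $F_n$, and $p_n=D_n/\sum_{n'}D_{n'}$.

**Assumption 1.** Every $F_n$ is $L$-smooth and $\beta$-strongly convex, where $L>\beta>0$.

Let $w^*$ solve (1), let $w^0$ be the initial model, and put $\Delta_0=F(w^0)-F(w^*)$. We write $\rho=L/\beta$, $\rho_n=p_n(\rho-1)$ and $L_n=\beta\rho_n$. Then
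$$F=\frac\beta2\|\cdot\|^2+\sum_n\varphi_n,\qquad\varphi_n:=p_n\Big(F_n-\frac\beta2\|\cdot\|^2\Big),\tag{2}$$
and $\varphi_n$ is convex and $L_n$-smooth. Throughout, $c$, $C$ and $\epsilon_0$ are positive absolute constants, and $c,C$ may change from line to line.

## IV. Federated Learning Algorithm Design

FedSprint runs in *ticks* $t\in\mathbb Z$. It has a global parameter $S\ge1$, and tick $t$ has weight $a_t=e^{t/(6S)}$. For $h\in\{1,2,4,\dots\}$, the $i$-th *$h$-block* is $\{ih,\dots,(i+1)h-1\}$.

For a sequence $x$ and a tick $t$ in $h$-block $i$, let $(P_hx)_t$ be the $a$-weighted average of $x$ over $h$-block $i-2$. This value is known a full block in advance.

**UEs compute gradients on several time scales:** UE $n$ has powers of two $h_0<\dots<h_J$ with $J\ge1$. It also has positive weights $\omega_0,\dots,\omega_J$ that sum to one, with $\omega_0\ge1/2$. These and the quantities below depend on $n$, and we drop that index when discussing one UE. Define
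$$\mu_j=e^{h_j/(3S)}-1,\qquad\eta=\Big(1+\sum_{j=0}^J\frac{\omega_j}{\mu_j}\Big)^{-1},\qquad\theta_j=\frac{\eta\,\omega_j}{\mu_j},$$
$$\lambda_j=\frac{\rho_n}{S^2}\Big(\frac{h_j}{\omega_j}+\frac{h_{j+1}}{\omega_{j+1}}\Big)\quad(0\le j<J).\tag{3}$$
From the server's sequence $z$, the UE forms a local model and query points:
$$x_t=\eta z_t+\sum_{j=0}^J\theta_j(P_{h_j}x)_t,\tag{4}$$
$$y^0_t=\eta(P_{h_0}z)_t+\sum_{j=0}^J\theta_j(P_{h_j}x)_t,\qquad y^j_t=(P_{h_j}x)_t\quad(1\le j\le J).\tag{5}$$
Let $B_{n,j,t}$ be independent Poisson variables with means $\lambda_{n,j}$, drawn in advance. The gradient estimate is
$$g_{n,t}=\nabla\varphi_n(y^J_t)+\sum_{j<J}\frac{B_{n,j,t}}{\lambda_j}\big(\nabla\varphi_n(y^j_t)-\nabla\varphi_n(y^{j+1}_t)\big).\tag{6}$$

The blocks are nested. Hence, on $h_j$-block $i$, the points $y^j$ and $y^{j+1}$ are constant and depend only on ticks before $(i-1)h_j$. The difference in (6) can therefore be computed during block $i-1$. We call this computation a *level-$j$ job*. It is run only if some $B_{n,j,t}$ in block $i$ is nonzero, which has probability at most $\lambda_jh_j$. The level-$J$ job computes $\nabla\varphi_n(y^J)$ and is run for every $h_J$-block. Each job needs at most two gradients and one upload.

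**Edge server updates the global model:** The server obtains $z_t$ from the scalar-coefficient linear equation
$$2\beta S(z_t-z_{t-1})+\beta z_t+\sum_n\Big[g_{n,t}+L_n\eta_n\big(z_t-(P_{h_{n,0}}z)_t\big)\Big]=0.\tag{7}$$

> **Algorithm 1: FedSprint**
>
> 1. **Input:** $w^0$, the parameters above, and a positive multiple $K$ of $h_{\max}=\max_nh_{n,J_n}$.
> 2. Set $z_t=x_{n,t}=w^0$ for all $t<0$. Run the jobs for the blocks numbered $0$ during ticks $-h_{\max},\dots,-1$.
> 3. **For** $t=0,\dots,K-1$:
>    - **Communication:** UEs upload the results of finished jobs.
>    - **Aggregation:** The server computes $z_t$ from (6) and (7) and broadcasts it.
>    - **Computation:** UEs apply (4) and work on the jobs for their next blocks, if those begin before tick $K$.
> 4. **Output:** $\hat w=\sum_{t=-\infty}^{K-1}a_tz_t\big/\sum_{t=-\infty}^{K-1}a_t$.

**Theorem 1.** *Suppose that Assumption 1 holds and that*
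$$h_{\max}\le S,\qquad\sum_n\rho_nh_{n,0}^2\le S^2.\tag{8}$$
*Then $\mathbb EF(\hat w)-F(w^*)\le2e^{-K/(6S)}\Delta_0$.*

We make two remarks.

1. Relative accuracy $\epsilon$ is reached within $K+h_{\max}\le S(6\log(2/\epsilon)+2)$ ticks.
2. Only the shortest deadline of each UE enters the sum in (8). Yet by (3), jobs with short deadlines are rare. They correct the staleness of the slower jobs in expectation, while the slower jobs keep the variance small.

## V. FedSprint over Wireless Networks

We use the physical model of [2], but do not require synchronous rounds or a single frequency per UE.

### A. System Model

*1) Computation Model:* UE $n$ accesses its loss through *evaluations*. An evaluation fixes a point $w$, takes $W_n=c_nD_n$ CPU cycles, where $c_n$ is the number of cycles per sample, and then returns $F_n(w)$ and $\nabla F_n(w)$.

A cycle at frequency $f\in[f_n^{\min},f_n^{\max}]\subset(0,\infty)$ takes time $1/f$ and energy $\alpha_nf^2/2$. Cycles are divisible. A UE may idle, change frequency, and interrupt or resume evaluations at no cost. Other arithmetic is free.

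By Jensen's inequality, the least energy of an evaluation finished within time $T$ is
$$E_{n,cp}(T)=\frac{\alpha_n}2W_n\max\{f_n^{\min},W_n/T\}^2$$
for $T\ge W_n/f_n^{\max}$. We set $E_{n,cp}(T)=\infty$ for smaller $T$, and we write $e_n=\frac{\alpha_n}2W_n(f_n^{\min})^2$.

*2) Communication Model:* Uploads cannot overlap in time. An upload by UE $n$ has a duration $\tau\in[\tau_n^{\min},\tau_n^{\max}]\subset(0,\infty)$ and uses energy $E_{n,co}(\tau)$. In [2] this function comes from Shannon's formula; here it may be any continuous nonnegative function. The content and duration of an upload are fixed when it begins. The downlink is free, so every node can observe every upload.

In our upper bounds an upload carries one vector of $\mathbb R^d$. Our lower bounds hold even if it carries an arbitrary message that becomes visible as soon as the upload begins.

### B. Problem Formulation

A *protocol* knows $d$, $w^0$, $\epsilon$ and all the constants above, and it has a common random seed. Each node acts by a measurable rule applied to the seed and to its time-stamped observations so far. These observations are the uploads and the results of its own evaluations. The server eventually outputs $\hat w$, with no upload in progress.

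A pair $(T,E)$ is *achievable* if some protocol has the following guarantee for every $d$ and every instance satisfying Assumption 1. Its expected duration is at most $T$, its expected total UE energy is at most $E$, and
$$\mathbb EF(\hat w)-F(w^*)\le\epsilon\Delta_0.$$
For a price of time $\kappa>0$, we study
$$\mathcal C^*(\epsilon)=\inf\{E+\kappa T:\ (T,E)\text{ is achievable}\}.$$
The answer involves the elementary costs
$$u_n=W_n\min_f\Big\{\frac{\alpha_nf^2}2+\frac\kappa f\Big\},\qquad v_n=\min_\tau\{E_{n,co}(\tau)+\kappa\tau\},$$
with minima taken over the feasible intervals, and the aggregates
$$U=\Big(\sum_n\rho_nu_n^2\Big)^{1/2},\qquad V=\sum_n\sqrt{\rho_n}\,(v_n+e_n),$$
$$G=\min_T\Big\{\kappa T+\sum_nE_{n,cp}(T)\Big\}+\sum_nv_n.$$
Thus $G$ is the cost of one optimally allocated synchronous round. It is the sum of the optimal values of the sub-problems SUB1 and SUB2 of [2]. Note that
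$$\max_nu_n\le G,\qquad\sum_n(v_n+e_n)\le G.\tag{9}$$

### C. Solutions

*1) Frequency Schedule:* Let $r_n=\max\{1,\sqrt{\rho_n}\}$. Fix powers of two $X\ge1$ and $h_0\le S/(2r_n)$, and let $H$ be the power of two in $(S/(2r_n),S/r_n]$. Put
$$\bar h_j=h_0\,16^jX^{2^j-1},$$
and let $J$ be the first index with $\bar h_J\ge H$. We choose
$$h_j=\bar h_j\ \ (j<J),\qquad h_J=H,\qquad\omega_j=\tfrac14(2^{-j}+2^{j-J-1})\ \ (1\le j\le J).\tag{10}$$
The remaining weight $\omega_0$ is at least $1/2$. For $j<J$, let $\gamma_j=2^jh_0/h_j\le1$.

**Lemma 1.** *The choice (10) satisfies*
$$\frac1H+\sum_{j<J}\lambda_j\le\frac{56\,r_n}S,\qquad\sum_{j<J}\lambda_j\gamma_j^2\le\frac{512\,X\rho_nh_0}{S^2}.$$
*If $\rho_n\ge1$, then also $1/H\le4\lambda_{J-1}$.*

Let a tick last $T_0$ seconds, and choose a feasible base frequency $f_n^\circ\ge8W_n/(h_0T_0)$. The CPU is shared as follows.

- Level $j<J$ gets a fraction $2^{-j-2}$ of every tick and runs at frequency $\max\{f_n^{\min},\gamma_jf_n^\circ\}$. This provides at least $h_0T_0f_n^\circ/4\ge2W_n$ cycles per $h_j$-block.
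- Level $J$ gets half of every tick. If $\rho_n\ge1$, it uses the frequency of level $J-1$. Otherwise it uses $\max\{f_n^{\min},2W_n/(HT_0)\}$. Either choice provides at least $W_n$ cycles per $H$-block.

The fractions sum to less than one, and all frequencies lie in $[f_n^{\min},f_n^\circ]$. So every job meets its deadline. Between ticks, all CPUs pause while the pending uploads are sent one by one. The wall clock time is therefore $(K+h_{\max})T_0$ plus the total upload time.

*2) Minimax Cost:*

**Theorem 2.** *Suppose that $\max_np_n\le1/2$. For all system parameters, all $\kappa>0$ and all $\epsilon\le\epsilon_0$,*
$$c\Big[G+(U+V)\log\frac1\epsilon\Big]\le\mathcal C^*(\epsilon)\le C\,(G+U+V)\log\frac1\epsilon,$$
*and FedSprint attains the upper bound. If every $\rho_n\ge1$, then $G\le2U+V$, and hence*
$$\mathcal C^*(\epsilon)=\Theta\big((U+V)\log(1/\epsilon)\big).$$

We make three remarks on the case where every $\rho_n\ge1$.

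1. The achievable set is convex, since protocols can be mixed at random. Theorem 2 holds for every $\kappa$, so it determines the whole Pareto frontier up to a constant dilation.
2. The contraction parameter in [2, Theorem 1] is at most $1/(2\rho^3)$, so the cost guaranteed there is at least of order $\rho^3G\log(1/\epsilon)$. Synchronous accelerated gradient descent costs order $\sqrt\rho\,G\log(1/\epsilon)$. For identical UEs with inactive frequency limits, $G=N^{1/3}u+Nv$, whereas $U+V\le\sqrt\rho\,(u+\sqrt N(v+e))$.
3. The lower bound allows any number of local steps between uploads, while FedSprint uses at most two gradients per upload. Local solvers therefore cannot improve the worst-case cost by more than a constant factor.

*3) The Price of $k$ Speeds:* Consider identical UEs with $p_n=1/N$. Replace the frequency interval of each UE by a *menu* of at most $k$ positive frequencies. Menus may differ between UEs and may depend on $N,\rho,\epsilon,T$ and the hardware. They do not depend on the instance, its dimension or the seed. The case $k=\infty$ allows any compact interval of positive frequencies.

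Let $E_k(T)$ be the infimum, over menus and protocols, of the achievable CPU energy at expected duration $T$. Put
$$\Lambda=\sqrt{\rho-1}\,\log\frac1\epsilon,\qquad E_0(T)=\frac{\alpha W^3\Lambda^3}{T^2}.$$
Up to a constant, $E_0(T)$ is the energy one UE spends to run accelerated gradient descent on its own data in time $T$.

**Theorem 3.** *Let $\rho\ge N+1$, $\epsilon\le\epsilon_0$ and $T\ge C\tau^{\min}\sqrt N\Lambda$. Then for every $k\in\{1,2,\dots,\infty\}$,*
$$c\,N^{1/(2^{k+1}-2)}E_0(T)\le E_k(T)\le C\,N^{1/(2^{k+1}-2)}E_0(T).$$

The constants do not depend on $k$. The condition on $T$ is necessary up to a constant, by Theorem 2 with $\kappa\to\infty$. Table I summarizes the result.

| Design | Order of CPU energy, in units of $E_0(T)$ |
|---|---|
| Synchronous accelerated gradient descent | $N$ |
| Best protocol with one frequency per UE, such as mini-batch Katyusha | $N^{1/2}$ |
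| Best protocol with two frequencies | $N^{1/6}$ |
| Best protocol with three frequencies | $N^{1/14}$ |
| Best protocol with at least $\log_2\log_2N$ frequencies | $1$ |

*Table I: Energy at a common training time.*

The last row has a simple explanation. Ignoring the weights and CPU shares, the network runs about $h$ jobs per tick with a deadline of $h$ ticks, for geometrically spaced $h\le\sqrt N$. Each such job uses energy proportional to $h^{-2}$. So the slowest jobs dominate the number of uploads, while the fastest ones dominate the energy. With a single frequency, all $\sqrt N$ jobs per tick must run at the speed of the fastest.

## VI. Conclusions

We determined the optimal energy–time trade-off of smooth and strongly convex FL with frequency scaling, up to absolute constants when every $\rho_n\ge1$. For identical UEs, optimal CPU energy requires several speeds on each device, and we found the exact order of the loss with $k$ speeds.

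The results are worst-case over the dimension. They concern full-batch evaluations and fixed-size uploads, so they do not limit gains from sample-level access or compression. We have not optimized the constants or tested the algorithm experimentally. The full gain in Table I needs a frequency range that grows with $N$, whereas Theorem 2 covers any given range. When some $\rho_n<1$, the logarithmic gap on $G$ remains open.

## Appendix

### A. Review of Useful Existing Results

If $\psi$ is convex and $L'$-smooth, then by [18, Theorem 2.1.5], for all $x,y$,
$$\frac{\|\nabla\psi(x)-\nabla\psi(y)\|^2}{2L'}\le\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\le\frac{L'}2\|x-y\|^2.\tag{11}$$

### B. Proof of Theorem 1

All iterates have finite second moments, since the gradients are Lipschitz and Poisson variables have all moments. Let
$$\psi_n(w)=\varphi_n(w)-\varphi_n(w^*)-\langle\nabla\varphi_n(w^*),w-w^*\rangle,\qquad\zeta_t=\|z_t-w^*\|^2.$$
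By (2), $\beta w^*+\sum_n\nabla\varphi_n(w^*)=0$, so
$$F(w)-F(w^*)=\frac\beta2\|w-w^*\|^2+\sum_n\psi_n(w).\tag{12}$$
The definitions, together with $e^s-1\le3s/2$ on $[0,1/3]$, give
$$\eta+\sum_j\theta_j=1,\qquad\sum_j\theta_j(1+\mu_j)=1,\qquad\eta\le2\mu_0,\qquad\mu_j\le\frac{h_j}{2S}.\tag{13}$$
Summing block by block shows that, for any sequence $\chi$ that is constant on $t<0$,
$$\sum_{t<K}a_t(P_{h_j}\chi)_t=(1+\mu_j)\sum_{t<K-2h_j}a_t\chi_t.\tag{14}$$

*Step 1: one UE.* Fix $n$ and $t\ge0$. Put
$$d_j=\|\nabla\psi_n(y_t^j)-\nabla\psi_n(y_t^0)\|^2,\qquad\tilde z_{n,t}=(P_{h_0}z)_t,$$
and let $l$ be the affine tangent of $\psi_n$ at $y_t^0$. Since $x_t-y_t^0=\eta(z_t-\tilde z_{n,t})$, equations (4), (11) and (13) give
$$\psi_n(x_t)\le\eta\,l(z_t)+\sum_j\theta_j\,l\big((P_{h_j}x)_t\big)+\frac{L_n\eta^2}2\|z_t-\tilde z_{n,t}\|^2.$$
We bound the three terms.

- Since $l(w^*)\le\psi_n(w^*)=0$, we have $l(z_t)\le\langle\nabla\psi_n(y_t^0),z_t-w^*\rangle$.
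- By (11) and Jensen's inequality, $l((P_{h_j}x)_t)\le(P_{h_j}\psi_n(x))_t-d_j/(2L_n)$. For $j=0$ this uses only $l\le\psi_n$ and $d_0=0$.
- Expanding the square and applying Jensen's inequality,
$$\tfrac12\|z_t-\tilde z_{n,t}\|^2\le\langle z_t-\tilde z_{n,t},z_t-w^*\rangle+\tfrac12\big((P_{h_0}\zeta)_t-\zeta_t\big).$$

For all $t<K$, define
$$R_{n,t}=\frac1\eta\Big[\psi_n(x_t)-\sum_j\theta_j(P_{h_j}\psi_n(x))_t\Big],\qquad I_{n,t}=\frac{L_n\eta}2\big((P_{h_0}\zeta)_t-\zeta_t\big).$$
For $t\ge0$, define $Q_{n,t}=\sum_{j\ge1}S\omega_jd_j/(L_nh_j)$. Since $\theta_j/\eta\ge2S\omega_j/h_j$, we obtain
$$R_{n,t}\le\big\langle\nabla\psi_n(y_t^0)+L_n\eta(z_t-\tilde z_{n,t}),\,z_t-w^*\big\rangle+I_{n,t}-Q_{n,t}.\tag{15}$$

*Step 2: the server.* Let $\xi_t=\sum_n(g_{n,t}-\nabla\varphi_n(y_{n,t}^0))$. By (7), the inner products in (15) sum over $n$ to
$$-\beta\zeta_t+\beta S\big(\zeta_{t-1}-\zeta_t-\|z_t-z_{t-1}\|^2\big)-\langle\xi_t,z_t-w^*\rangle.$$
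By Young's inequality, this is at most
$$-\beta\zeta_t+\beta S(\zeta_{t-1}-\zeta_t)-\langle\xi_t,z_{t-1}-w^*\rangle+\frac{\|\xi_t\|^2}{4\beta S}.$$
Condition on all Poisson variables of ticks before $t$. Then $z_{t-1}$ and all $y_{n,t}^j$ are fixed. The sum in (6) telescopes in expectation, so $\xi_t$ has mean zero. By independence and (3), its conditional second moment is at most
$$\sum_n\sum_{j<J}\frac{2(d_j+d_{j+1})}{\lambda_j}\le\sum_n\sum_{j\ge1}\frac{4S^2\omega_jd_j}{\rho_nh_j}=4\beta S\sum_nQ_{n,t}.$$
Hence, for $t\ge0$,
$$\mathbb E\Big[\sum_nR_{n,t}+\beta\zeta_t\Big]\le\mathbb E\Big[\beta S(\zeta_{t-1}-\zeta_t)+\sum_nI_{n,t}\Big].\tag{16}$$
For $t<0$, the right side of (16) is zero. The left side equals $\sum_n\psi_n(w^0)+\beta\|w^0-w^*\|^2$, which is at most $2\Delta_0$ by (12).

*Step 3: summation.* Let $Z=\sum_{t<K}a_t\mathbb E\zeta_t$. By (14), (13) and (8), the $a$-weighted sum of the right sides of (16) is at most
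$$\Big[\beta S(e^{1/(6S)}-1)+\sum_nL_n\mu_{n,0}^2\Big]Z\le\frac\beta2Z.$$
Therefore
$$\sum_{t<K}a_t\,\mathbb E\Big[\sum_nR_{n,t}+\frac\beta2\zeta_t\Big]\le2\Delta_0\sum_{t<0}a_t.\tag{17}$$

*Step 4: the output.* Fix $n$ and put
$$a_t'=\frac{a_t}\eta\Big(1-\sum_j\theta_j(1+\mu_j)\mathbf 1\{t<K-2h_j\}\Big).$$
These weights are nonnegative by (13). Applying (14) to the sequences $\psi_n(x)$, $x$ and $1$ gives, with all sums over $t<K$,
$$\sum a_tR_{n,t}=\sum a_t'\psi_n(x_t),\qquad\sum a_tz_t=\sum a_t'x_t,\qquad\sum a_t=\sum a_t'.$$
The second identity uses (4), which also holds for $t<0$.

Jensen's inequality now gives $\sum a_tR_{n,t}\ge\psi_n(\hat w)\sum a_t$ and $\sum a_t\zeta_t\ge\|\hat w-w^*\|^2\sum a_t$. Substituting into (17) and using (12) proves the theorem, since $\sum_{t<0}a_t/\sum_{t<K}a_t=e^{-K/(6S)}$. ∎

### C. Proof of Lemma 1

For $0\le j\le J$ we have $1/\omega_j\le\min\{2^{j+2},2^{J-j+3}\}$. Also $h_{J-1-i}\le16^{-i}H$. Thus
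$$\sum_{j<J}\lambda_j\le\frac{2\rho_nH}{S^2}\Big(8+16\sum_{i\ge0}8^{-i}\Big)\le\frac{54\,r_n}S.$$
Together with $1/H\le2r_n/S$, this proves the first bound.

For $j<J$ we have $\lambda_j\le2^{j+4}\rho_nh_{j+1}/S^2$ and $h_{j+1}\le16^{1-j}Xh_j^2/h_0$. Hence $\lambda_j\gamma_j^2\le256\cdot2^{-j}X\rho_nh_0/S^2$, and summing gives the second bound.

If $\rho_n\ge1$, then $H^2\ge S^2/(4\rho_n)$, so $1/H\le4\rho_nH/S^2\le4\lambda_{J-1}$. ∎

### D. Two Lemmas for the Lower Bounds

A *graph instance* consists of a finite set $I$ and, for each UE $n$, a vector $b_n\in\mathbb R^I$ and a weighted graph $\Gamma_n$ on $I$. Each $\Gamma_n$ has degrees at most two and edge weights $\ell_{n,ij}\in(0,\ell]$, where $\ell=(L-\beta)/8$. With $\mathrm{Lap}$ denoting the weighted Laplacian, put
$$A=\beta\,\mathrm{Id}+\sum_np_n\mathrm{Lap}(\Gamma_n),\qquad x^*=A^{-1}\sum_np_nb_n.$$

An evaluation is *committed* at the moment half of its cycles have been executed. Along a run, we give each node a set of *known* vertices, initially empty, which grows by two rules.

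- When UE $n$ completes an evaluation, it learns the support of $b_n$. It also learns the $\Gamma_n$-neighbors of all vertices it knew when that evaluation was committed.
- When a UE begins an upload, every node learns all vertices that this UE knows.

**Lemma 2.** *Let $(T,E)$ be achievable, and fix a graph instance with $x^*\ne0$. There is a run of duration at most $4T$ and energy at most $4E$ in which the server's final known set $\mathcal S$ satisfies*
$$\beta\sum_{i\notin\mathcal S}(x_i^*)^2\le8\epsilon\langle x^*,Ax^*\rangle.$$

*Proof.* Let $\delta\in(0,1)$, let $w^0=0$, and let $(o_i)_{i\in I}$ be a uniformly random orthonormal family in $\mathbb R^d$. Define
$$F_n(w)=\frac{\beta+6\delta\ell|I|}2\|w\|^2-\sum_ib_{n,i}\langle o_i,w\rangle+\frac12\sum_{ij\in\Gamma_n}\ell_{n,ij}\big(|\langle o_i-o_j,w\rangle|-\delta\|w\|\big)_+^2.$$

*Admissibility.* Let $a=o_i-o_j$ and $s(w)=|\langle a,w\rangle|-\delta\|w\|$. The function $s_+^2/2$ is continuously differentiable, and its Hessian vanishes where $s<0$. Where $s>0$, the Hessian is $\nabla s\nabla s^\top+s\nabla^2s$, which differs from $aa^\top$ by at most $3\sqrt2\delta+\delta^2\le6\delta$ in operator norm.

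The graph $\Gamma_n$ has at most $|I|$ edges, and its Laplacian has norm at most $4\ell$. Integrating along segments shows that $F_n$ is $\beta$-strongly convex and $(\beta+4\ell+12\delta\ell|I|)$-smooth. So Assumption 1 holds for small $\delta$.

Moreover, $F$ differs from the quadratic obtained at $\delta=0$ by $O(\delta)\|w\|^2$. By strong convexity, as $\delta\to0$ and uniformly in $d$ and $(o_i)$,
$$\Big\|w^*-\sum_ix_i^*o_i\Big\|\to0,\qquad\Delta_0\to\tfrac12\langle x^*,Ax^*\rangle.\tag{18}$$

*Unknown vertices cannot be guessed.* Call a committed point or an output $w$ *good* if $|\langle o_i,w\rangle|\le\delta\|w\|/2$ for every vertex $i$ that the acting node does not know at that moment. At a good point, an edge with two unknown ends contributes neither value nor gradient. So the result of the evaluation depends only on $w$ and on vectors $o_i$ known after its completion.

Fix the seed, and consider the commitments, completions, beginnings of uploads, and the output. The number of these events up to time $4T$ is bounded independently of $d$, because frequencies are bounded above and upload durations are bounded below. The *pattern* of an initial segment of a run lists the type and acting node of each event, and matches completions to commitments. The number of possible patterns is bounded independently of $d$, and a pattern determines all known sets.

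Fix a pattern, and consider the runs that begin with it and whose commitments before its last event are good. We claim that on these runs the time and content of the last event are a fixed measurable function of the vectors known to the acting node just after that event.

We prove the claim by induction on the length of the pattern. The node's earlier observations are uploads and its own completions, and the pattern says which ones occurred. By induction and the two rules, they are functions of vectors the node knows. Its decision rule then determines the time and content of its next event. If that event is a completion, we also use the above property of good points. This proves the claim, and it accounts for information conveyed by timing or silence.

Given the known vectors, an unknown $o_i$ is uniform on the unit sphere of a subspace of dimension at least $d-|I|$. For any function $w$ of the known vectors, Chebyshev's inequality therefore gives
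$$\Pr\big(|\langle o_i,w\rangle|>\delta\|w\|/2\big)\le\frac4{\delta^2(d-|I|)}.$$
Apply this to the first point that is not good, with a union bound over patterns and vertices. For large $d$, all committed points and outputs up to time $4T$ are good with probability greater than $3/4$.

*Choice of the run.* By Markov's inequality, each of the following events has probability at most $1/4$: the duration exceeds $4T$, the energy exceeds $4E$, or $F(\hat w)-F(w^*)>4\epsilon\Delta_0$. So some run avoids all three and has a good output.

In that run, $\beta\|\hat w-w^*\|^2\le8\epsilon\Delta_0$. Thus $\|\hat w\|$ stays bounded as $\delta\to0$, and $\langle o_i,\hat w\rangle=O(\delta)$ for $i\notin\mathcal S$. Bessel's inequality and (18) give
$$\beta\sum_{i\notin\mathcal S}(x_i^*)^2\le4\epsilon\langle x^*,Ax^*\rangle+o(1).$$
Choosing $\delta$ small and then $d$ large proves the lemma. ∎

Now let $I$ be a disjoint union of copies of $\mathbb Z_{2m}$, called *rings*, and let $|i|$ be the distance from $i$ to $0$ in its ring. Suppose that in the averaged graph $\sum_np_n\Gamma_n$, every edge $\{i,i+l\}$ of ring $g$ has weight $c_{g,l}\ge0$ for $1\le l\le l_g$, and that there are no other edges. Put
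$$\sigma_g^2=\frac1\beta\sum_lc_{g,l}\,l^2,$$
and assume $\sigma_g>0$. Let $R_g\ge0$ be the least integer such that the server finally knows no vertex of ring $g$ with $|i|\ge R_g$.

**Lemma 3.** *Let $(T,E)$ be achievable, let $\pi$ be a probability vector on the rings, and let $m$ be large enough. There are a common vector $b_n=b$, supported on $\{|i|<l_g\}$ in each ring $g$, and a run of duration at most $4T$ and energy at most $4E$, such that*
$$\sum_g\pi_ge^{-2R_g/\sigma_g}\le64\epsilon.$$

*Proof.* On ring $g$, let $\nu>0$ solve $\sum_lc_{g,l}(2\cosh\nu l-2)=\beta$. Since $2\cosh s-2\ge s^2$, we have $\nu\le1/\sigma_g$. Let $x_i^*$ be proportional to $\cosh(\nu(m-|i|))$, with squared norm $\pi_g$ on this ring, and put $b=Ax^*$. For $|i|\ge l_g$ and $l\le l_g$ we have $x_{i+l}^*+x_{i-l}^*=2\cosh(\nu l)x_i^*$, so $b_i=0$.

The ratio $x_{i+l}^*/x_i^*$ lies in $[e^{-\nu l},e^{\nu l}]$. Hence
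$$(x_{i+l}^*-x_i^*)^2\le(2\cosh\nu l-2)\,x_i^*x_{i+l}^*.$$
Summing and applying Cauchy–Schwarz gives $\langle x^*,Ax^*\rangle\le2\beta$.

Each completed evaluation extends the known part of ring $g$ by at most $l_g$. The number of evaluations within time $4T$ is bounded independently of $m$, so $R_g\le m/2$ for large $m$. Since $x_i^*$ decreases on $0\le i\le m$,
$$\sum_{i=R_g}^m(x_i^*)^2\ge e^{-2\nu R_g}\sum_{i=0}^{m-R_g}(x_i^*)^2\ge\frac{\pi_g}4e^{-2R_g/\sigma_g}.$$
Lemma 2 completes the proof. ∎

We will also use a direct consequence of the two rules. Tracing back how a vertex became known gives a path from the support of $b$ to that vertex. Each edge of the path is crossed by an evaluation of a UE whose graph contains it, and each of these evaluations is committed after the previous one is completed. Their second halves therefore occupy disjoint time intervals. We call these evaluations a *chain*.

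### E. Proof of Theorem 2

**Upper bound.** Let $f_n^\circ$ attain the minimum in $u_n$, and put $T_n=W_n/f_n^\circ$, so that $u_n=E_{n,cp}(T_n)+\kappa T_n$. Each upload uses the duration that attains $v_n$. Choose
$$X=1,\qquad T_0=\min_nT_n,\qquad S=\frac{32(U+G)}{\kappa T_0},$$
and let $h_{n,0}$ be the power of two in $[8T_n/T_0,16T_n/T_0)$.

Then $f_n^\circ\ge8W_n/(h_{n,0}T_0)$ and $h_{n,0}\le16u_n/(\kappa T_0)$. Since $r_nu_n\le\max\{U,G\}$, we get $h_{n,0}\le S/(2r_n)$. We also get $\sum_n\rho_nh_{n,0}^2\le S^2$. So Lemma 1 and Theorem 1 apply, and $O(S\log(1/\epsilon))$ ticks suffice.

It remains to bound the expected cost per $S$ ticks. A job at frequency $\max\{f_n^{\min},\gamma_jf_n^\circ\}$ costs at most $v_n+2e_n+2\gamma_j^2u_n$, including the time and energy of its upload. The contributions are as follows.

- The ticks themselves cost $\kappa ST_0=32(U+G)$.
- By Lemma 1 and (9), the terms $v_n+2e_n$ over all jobs contribute at most $112(V+G)$.
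- By Lemma 1, the terms $2\gamma_j^2u_n$, including those of level $J$ when $\rho_n\ge1$, contribute at most $5120\sum_n\rho_nh_{n,0}u_n/S\le2560\,U$.
- A UE with $\rho_n<1$ runs on average at most two level-$J$ jobs per $S$ ticks, each of energy at most $E_{n,cp}(ST_0/4)$. The time that attains the minimum in $G$ is at most $G/\kappa\le ST_0/4$. So these jobs use at most $2G$ of CPU energy in total.

This proves the upper bound.

If every $\rho_n\ge1$, then $\kappa T_n\le u_n\le U$, and
$$E_{n,cp}(U/\kappa)\le e_n+u_n(\kappa T_n/U)^2\le e_n+u_n^2/U.$$
Since $\sum_nu_n^2\le U^2$, taking $T=U/\kappa$ in the definition of $G$ gives $G\le2U+V$.

**Lower bound.** Let $(T,E)$ be achievable, and put $\mathcal C=E+\kappa T$. The runs given by Lemmas 2 and 3 cost at most $4\mathcal C$.

*a) The term $G$.* Take $I=\{1,\dots,N\}$ with no edges. For a probability vector $\pi$, let $b_n$ have entry $\beta\sqrt{\pi_n}/p_n$ at vertex $n$ and zeros elsewhere. By Lemma 2, the server learns a set of vertices of $\pi$-mass at least $1-8\epsilon\ge1/2$. Every corresponding UE has completed an evaluation within time $4T$ and has uploaded.

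Taking $\pi$ to be a point mass shows that every $E_{n,cp}(4T)$ is finite. Taking $\pi_n$ proportional to $E_{n,cp}(4T)+v_n$ then gives $\sum_n(E_{n,cp}(4T)+v_n)\le8\mathcal C$. Hence $G\le12\mathcal C$.

*b) The term $U$.* Let $u=\min_nu_n$ and $l^{(n)}=\lceil u_n/u\rceil$, so that $u_n\le u\,l^{(n)}\le2u_n$. Use one ring, and give UE $n$ all edges $\{i,i+l^{(n)}\}$ with weight $\ell$. Then $\sigma\ge U/(\sqrt8u)$, and Lemma 3 gives
$$uR\ge\frac U{2\sqrt8}\log\frac1{64\epsilon}.$$
Consider a chain, executed by UEs $n_1,n_2,\dots$, that leads to the farthest vertex known to the server. The second half of an evaluation by UE $n$ costs at least $u_n/2$ in energy plus $\kappa$ times time. These halves are disjoint in time, so $\sum_iu_{n_i}\le8\mathcal C$. By (9),
$$uR\le u\max_nl^{(n)}+u\sum_il^{(n_i)}\le2G+16\mathcal C.$$

*c) The term $V$.* Use one ring for each UE $n$, with edges between consecutive vertices only. Give UE $n$, with weight $\ell$, the edges of its ring that join distance $2j$ to distance $2j+1$ for some $j$. Give the remaining edges of that ring to every other UE, with weight $\ell p_n/(1-p_n)\le\ell$. All averaged weights on ring $n$ then equal $\ell p_n$, so $\sigma_n^2=\rho_n/8$.

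By induction, after $j$ uploads by UE $n$, the other nodes know only vertices of ring $n$ with $|i|\le2j$, and UE $n$ knows only those with $|i|\le2j+1$. Likewise, after $j$ evaluations by UE $n$, no node knows a vertex of ring $n$ beyond distance $2j$.

Let $k_n$ be the smaller of the numbers of uploads and of evaluations of UE $n$. Then $R_n\le2k_n+1$. Since uploads do not overlap, $\sum_nk_n(v_n+e_n)\le4\mathcal C$. Apply Lemma 3 with $\pi_n=\sqrt{\rho_n}(v_n+e_n)/V$. Jensen's inequality and (9) give
$$\frac V{2\sqrt8}\log\frac1{64\epsilon}\le\sum_n(v_n+e_n)R_n\le G+8\mathcal C.$$

For $\epsilon\le64^{-2}$, parts a), b) and c) together prove the lower bound. ∎

### F. Proof of Theorem 3

Only CPU energy is counted, so we set $E_{n,co}=0$. Write $\phi=1/(2^{k+1}-2)$, with $\phi=0$ for $k=\infty$.

**Upper bound.** Take $h_0=1$ and $S=2\sqrt{\rho-1}$, and let $X$ be the power of two in $[N^\phi,2N^\phi)$. Then $\rho_n\ge1$ and $\sqrt N<H\le2\sqrt N$, and (8) holds. For finite $k$ we have $\bar h_k\ge16\sqrt N\ge H$, so $J\le k$.

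By Theorem 1, $K+H\le C\Lambda$ ticks suffice. Choose $T_0=T/(2(K+H))$ and $f^\circ=8W/T_0\le CW\Lambda/T$. The schedule of Section V-C, with no lower frequency limit, uses only the $J$ frequencies $\gamma_jf^\circ$.

By Lemma 1, the expected number of uploads is at most $28\sqrt NK$. By the assumption on $T$, they take expected time at most $T/2$. The expected CPU energy is at most
$$NK\cdot5\cdot\frac{512X\rho_n}{S^2}\cdot\alpha W(f^\circ)^2=640\,KX\alpha W(f^\circ)^2\le CN^\phi E_0(T).$$

**Lower bound.** Fix the menus and an achievable pair $(T,E)$, and put $f_*=W\Lambda/(256T)$.

*Claim.* Let $\mathcal A$ be a set of $qN$ UEs, and let $q^{-1/2}\le s\le\sqrt N$. In some run of energy at most $4E$, the UEs in $\mathcal A$ execute at least $qsW\Lambda/256$ cycles at frequencies above $f_*/s$.

To prove the claim, form as many disjoint groups of $\lfloor N/s^2\rfloor$ UEs from $\mathcal A$ as possible. There are $M\ge qs^2/2$ of them. Give each group its own ring, and give each member all edges $\{i,i+1\}$ of that ring with weight $\ell$. Every ring then has
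$$\sigma\ge\frac{\sqrt{\rho-1}}{4s}\ge\frac14.$$
By Lemma 3 with uniform $\pi$, at least $M/2$ rings have $R_g\ge\frac\sigma2\log\frac1{128\epsilon}$. For $\epsilon\le\epsilon_0$, this implies
$$R_g-1\ge\frac\sigma4\log\frac1\epsilon\ge\frac\Lambda{16s}.$$

The group of each such ring therefore executes a chain of at least $\Lambda/(16s)$ evaluations. Their second halves contain at least $W\Lambda/(32s)$ cycles, executed one after another within time $4T$. At most $4Tf_*/s=W\Lambda/(64s)$ of these cycles can run at frequencies up to $f_*/s$. Summing the remaining cycles over the $M/2$ groups proves the claim.

With $q=s=1$, the claim gives $E\ge cE_0(T)$. This settles the case $Y:=N^\phi/16<1$, which includes $k=\infty$.

Now suppose $Y\ge1$, and define
$$s_j=2^{1-j}(16Y)^{2^j-1}\qquad(0\le j\le k).$$
Then $s_0=2$ and $s_j=2^{j+1}Ys_{j-1}^2$. The sequence is increasing, and $2^{j+1}\le s_j\le s_k\le\sqrt N$. Consider the $k+1$ disjoint frequency bands
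$$\mathcal B_0=(f_*/s_0,\infty),\qquad\mathcal B_j=(f_*/s_j,\ f_*/s_{j-1}]\quad(1\le j\le k).$$
Every menu misses at least one band. Since $\sum_j2^{-j-1}<1$, some band $\mathcal B_j$ is missed by a set $\mathcal A$ of $qN$ UEs with $q\ge2^{-j-1}$. Apply the claim to $\mathcal A$ with $s=s_j$.

The case $j=0$ is impossible, because the claim produces cycles in $\mathcal B_0$. For $j\ge1$, all the cycles in the claim must run above $f_*/s_{j-1}$. Therefore
$$4E\ge\frac{qs_jW\Lambda}{256}\cdot\frac\alpha2\Big(\frac{f_*}{s_{j-1}}\Big)^2\ge\frac{Y\alpha W\Lambda f_*^2}{512}\ge cN^\phi E_0(T).$$
∎
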